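# Correlation Clustering in Dense Graphs of Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study correlation clustering with partial information. Some pairs among $n$ objects have been compared and labeled $\langle+\rangle$ or $\langle-\rangle$, and we seek a partition that contradicts as few labels as possible. Demaine, Emanuel, Fiat, and Immorlica [8] showed that the natural linear program has integrality gap $\Theta(\log n)$ in general, and constant gap when the graph of compared pairs excludes a fixed minor. The gap is also constant at the opposite extreme, when this graph is complete.

We ask how the gap depends on the width measures under which both trees and complete graphs are simple, and we settle the question for three of them. For unweighted graphs with arbitrary labels, the worst-case gap is $\Theta(\log k)$ at rank-width $k$, it is $\Theta(\log\log n)$ at every fixed mim-width $k\ge2$, and it is $\Theta(\log n)$ already at sim-width $1$. In particular, graphs of bounded clique-width have a constant-factor approximation, and interval graphs have an $O(\log\log n)$ approximation. One polynomial-time algorithm achieves all the upper bounds, and it needs neither the width nor a decomposition.

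## 1 Introduction

A clustering is often inferred from pairwise judgments. In *correlation clustering*, introduced by Bansal, Blum, and Chawla [1], each judgment declares two objects similar or dissimilar, and we look for the partition that overrules the fewest judgments. If all pairs have been compared, the optimum can be approximated within a constant factor [1]. If an arbitrary graph $G$ of pairs has been compared, the problem is equivalent to minimum multicut, and the best known factor is $O(\log n)$ [5, 8].

The graph $G$ usually has some structure, because a rule decided which pairs to compare. Two records may be compared when their time spans overlap, or when their positions in a catalog call for it. The outcomes of the comparisons obey no such rule. We therefore want guarantees that depend on $G$ alone and hold for every labeling.

Demaine et al. [8] gave a guarantee of this kind, an $O(r^3)$ approximation when $G$ has no $K_{r,r}$ minor. Their argument cuts the metric computed by a linear program into small pieces, and it depends on sparsity. The arguments for complete graphs depend on density. Neither applies to a graph that is sparse in some places and dense in others, even one built only by disjoint unions and complete joins (a *cograph*). Rank-width, mim-width, and sim-width are the standard, successively more permissive, measures of such graphs. Which of them control the quality of the linear program?

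### 1.1 Our Contributions

We give a polynomial-time $O(\log k)$-approximation algorithm for unweighted graphs of rank-width $k$, and hence for graphs of clique-width $k$. On graphs of mim-width $k$, the same algorithm has ratio $O(\log k+\log\log n)$. To our knowledge, nothing better than $O(\log n)$ was known even for cographs or interval graphs. We also prove matching integrality gaps. In particular, the $\log\log n$ term is necessary already at mim-width $2$. Table 1 collects these bounds.

| Unweighted graph $G$ | Examples | Approximation | Integrality gap |
|---|---|---|---|
| Rank-width $k$ | cographs, clique-width $k$ | $O(\log k)$ | $\Omega(\log k)$ |
| Fixed mim-width $k\ge 2$ | interval, permutation, circular-arc | $O(\log\log n)$ | $\Omega(\log\log n)$ |
| Sim-width $1$ | chordal, split | $O(\log n)$ [5, 8] | $\Omega(\log n)$ |

Table 1: Our contributions.

Weights in $[1,W]$ add $O(\log W)$ to the first two ratios. For unrestricted weights we obtain ratio $O(\log k)$, where $k$ is the rank-width of the weight matrix over the reals. This number is at most $n$, so the bound contains the $O(\log n)$ guarantee of [5, 8].

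The difficulty is that small width places no restriction on the positive edges: every graph occurs as the positive part of a complete graph. Our proof has two steps. First, we use the edges on which the linear program already pays a constant to finance the deletion of some positive edges. The remaining positive edges have a tree decomposition whose bags may be huge, but contain few well-separated points in any one region of the metric. Second, we prove that this weak property suffices for rounding. The main tool in the second step, Lemma 3.5, concerns only metric spaces.

### 1.2 Related Work

Table 2 lists the closest earlier guarantees. For unweighted complete graphs the ratio has been improved many times and is now below $1.39$ [12]. The last two rows come from padded decompositions, combined with the rounding scheme of [8].

| Problem class | Approximation |
|---|---|
| General weighted graphs | $O(\log n)$ [5, 8] |
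| Unweighted complete multipartite graphs | $3$ [6] |
| Complete graphs with weights in $[1,W]$ | $3+2\ln W$ [14] |
| Positive edges of treewidth $k$ | $O(\log k)$ [10, 11] |
| Positive edges with no $K_r$ minor | $O(\log r)$ [7] |

Table 2: Previous results on minimizing disagreements.

Zhou, Zhang, and Guo [23] obtain a constant factor in time $2^{O(k^3)}n^{O(1)}$ when deleting $k$ vertices makes $G$ complete. Rao et al. [20] study graphs obtained by deleting edges at random. Veldt, Wirth, and Gleich [22] treat signed weight matrices of low rank, an assumption that restricts the labels.

The nearest precursor of Lemma 3.5 is the sparse partition of Filtser et al. [10] for graphs of bounded treewidth, where each bag has few vertices. Nguyen, Scott, and Seymour [18] and Hickingbotham [13] study decompositions in which each bag is covered by few balls. Our bags satisfy neither condition. The quasi-isometries and neighborhood covers known for dense graphs of bounded width [9, 13] concern the unit-length metric of $G$, whereas we must handle an arbitrary metric on its vertices.

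We borrow the uniform-labeling algorithm of Kleinberg and Tardos [16] and the random partition of Calinescu, Karloff, and Rabani [4]. The idea of using labeling to find a nearly best partition of bounded radius appears in the work of Krauthgamer and Roughgarden [17].

### 1.3 Paper Structure

Section 2 defines the problem and the width measures. Section 3 gives the algorithm and its analysis, and Section 4 constructs the integrality gaps. Section 5 describes some comparison rules covered by our results. Section 6 lists open problems.

## 2 Preliminaries

### 2.1 Problem Definition

An instance is a simple graph $G=(V,E)$ on $n$ vertices, with weights $c_e>0$ and a partition of $E$ into *positive* edges $E^{\langle+\rangle}$ and *negative* edges $E^{\langle-\rangle}$. A *clustering* is a partition $\mathbb S$ of $V$. Its *mistakes* are the positive edges between clusters and the negative edges inside clusters. We minimize their total weight $w(\mathbb S)$, and write $\mathrm{OPT}(G)$ for the minimum.

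For an integer $W\ge1$, the instance has *spread* $W$ if every edge has weight at least $1$ and every positive edge has weight at most $W$. Unweighted instances have spread $1$.

### 2.2 Notation

For $F\subseteq E$ let $w(F)=\sum_{e\in F}c_e$, and put $c_{uv}=0$ for non-edges. In a rooted tree, a node is *above* itself and all of its descendants.

A *layout* of $G$ is a rooted binary tree $T$ whose leaves are the vertices of $G$. Each node $t$ defines a cut $(V_t,V\setminus V_t)$, where $V_t$ is the set of leaves in the subtree of $t$. Given a way of measuring cuts, the width of $G$ is the minimum, over layouts, of the largest measure of a cut in the layout.

- For *rank-width* [19], the measure is the rank over $\mathrm{GF}(2)$ of the adjacency matrix between the two sides.
- For *real rank-width*, it is the real rank of $(c_{uv})_{u\in V_t,\,v\notin V_t}$.
- For *mim-width* [21], it is the size of a largest induced matching in the bipartite graph of edges crossing the cut.
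- For *sim-width* [15], the crossing matching must be induced in $G$ itself.

None of these measures depends on the labels. Sim-width is at most mim-width, which is at most rank-width, which is at most clique-width [19]. Interval, permutation, and circular-arc graphs have mim-width at most $2$ [2], and chordal graphs have sim-width at most $1$ [15].

## 3 $O(\log k)$ Approximation

### 3.1 Linear-Programming Formulation

We use the linear program of [5, 8]. Its feasible solutions are the pseudometrics $x$ on $V$ with values in $[0,1]$, and it minimizes

$$w(x)=\sum_{e\in E^{\langle+\rangle}}c_ex_e+\sum_{e\in E^{\langle-\rangle}}c_e(1-x_e).$$

Throughout this section $x$ is an optimal solution, so $w(x)\le \mathrm{OPT}(G)$. Distances and diameters refer to $x$ unless we say otherwise.

A map $f:V\to V$ is *admissible* if every $v$ is within distance $1/3$ of $f(v)$. Let $\operatorname{cut}(f)$ be the weight of the positive edges $(u,v)$ with $f(u)\ne f(v)$.

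**Algorithm Assign**

1. Solve the linear program.
2. Find an admissible $f$ for which $\operatorname{cut}(f)$ is at most twice the minimum over admissible maps.
3. Output the nonempty sets $f^{-1}(z)$ as clusters.

Step 2 is a *uniform labeling* problem. In that problem each vertex chooses from a common set of options, each choice has a nonnegative cost, and we also pay the weight of every edge whose ends choose differently. Kleinberg and Tardos [16] give a polynomial-time $2$-approximation. We take $V$ as the set of options, with cost $0$ for choices within distance $1/3$ and cost $2w(E)+1$ for all others. The identity map is admissible, so the map returned is admissible.

**Theorem 3.1** *Let $k\ge 2$. Algorithm Assign runs in polynomial time, and the weight of its clustering is at most $w(x)$ times*

*(a) $O(\log (kW))$, if the instance has spread $W$ and rank-width at most $k$;*

*(b) $O(\log (kW)+\log\log n)$, if it has spread $W$ and mim-width at most $k$;*

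*(c) $O(\log k)$, if it has arbitrary weights and real rank-width at most $k$.*

Because of Step 2, the analysis only has to show that a good admissible map exists. It may therefore use an optimal layout $T$, which the algorithm never computes.

### 3.2 Rounding along a Layout

**Short and ambiguous edges.** Fix $\varepsilon=1/64$. An edge $e$ is *short* if it is positive and $x_e<\varepsilon$. An edge of either label is *ambiguous* if $\varepsilon\le x_e\le 1-\varepsilon$. Let $P$ be the set of ambiguous edges. Each contributes at least $\varepsilon c_e$ to $w(x)$, so

$$w(P)\le 64\,w(x). \tag{1}$$

A set $U$ of vertices is *$\delta$-scattered* if $\delta<x_{uv}\le1-\delta$ for all distinct $u,v\in U$.

**Lemma 3.2** *Let $u$ and $v$ be distinct vertices of a $2\varepsilon$-scattered set, and let $(u,z)$ be short. Then $(v,z)$ is either a non-edge or an ambiguous edge. In particular, it is not short.*

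**Proof:** We have $|x_{vz}-x_{uv}|\le x_{uz}<\varepsilon$, and so $\varepsilon<x_{vz}<1-\varepsilon$. $\square$

**Definition 3.3** *An* activation *of a layout $T$ is a family of sets $A_t\subseteq V_t$ such that $A_t\cap V_{t'}\subseteq A_{t'}$ whenever $t'$ is a child of $t$. A short edge $(u,v)$ is* lost at $u$ *if some node $t$ has $u\in V_t\setminus A_t$ and $v\notin V_t$. It is* lost *if it is lost at either end. The activation is* $K$-thin *if the lost edges have total weight at most $8w(P)$, and no $A_t$ contains a $2\varepsilon$-scattered set of more than $K$ vertices.*

One can think of $A_t$ as the vertices that may keep their short edges leaving $V_t$. We construct thin activations in Sections 3.3 and 3.4. The present subsection proves that they suffice.

**Theorem 3.4** *If some layout has a $K$-thin activation, where $K\ge2$, then Algorithm Assign returns a clustering of weight $O(\log K)\,w(x)$.*

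**A partition that is sparse in every bag.** The following lemma partitions $V$ into sets of small radius so that each small piece of a bag meets few of them. Its hypothesis ignores pairs at distance close to $1$. This matters because, in a complete graph, a single bag may meet arbitrarily many clusters of an optimal solution.

**Lemma 3.5** *Let $s=1/16$. Suppose that each node $t$ of a rooted tree has a bag $D_t\subseteq V$, and that for every $v$ the nodes whose bags contain $v$ form a nonempty subtree. Suppose also that no bag contains an $s$-scattered set of more than $K$ vertices. Then there is a map $g:V\to V$ such that*

1. *every $v$ is within distance $5s$ of $g(v)$, and*
2. *$|g(Q)|\le 2K^2$ whenever $Q$ lies in a bag and has diameter at most $s$.*

**Proof:** Let $b(v)$ be the highest node whose bag contains $v$. We visit the nodes from the root downward and create *centers*. A center created at $t$ has a *location* $a\in D_t$ and a *cohort* $\{u\in D_t:x_{ua}\le s\}$. It is *open* at $t'$ if $t$ is above $t'$ and its cohort meets $D_{t'}$. By the subtree property, a center open at $t'$ is open at every node between $t$ and $t'$. Distances to a center are measured to its location, and centers created earlier are *older*.

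During the visit to $t$, a vertex $v\in D_t$ is *served* if

- (i) $v$ belongs to the cohort of a center created above $t$, or
- (ii) some center created above $b(v)$ is open at $t$ and lies within $4s$ of $v$.

While $D_t$ contains an unserved vertex, we create a center located at that vertex. The vertex is then served by (i), so the loop ends. After the loop, for every $v$ with $b(v)=t$, we let $g(v)$ be the location of the *oldest* center that is open at $t$ and lies within $5s$ of $v$. Such a center exists because $v$ is served. This gives the first property. We prove the second in three steps.

*Step 1: a family of centers that are open at $t$, and pairwise within distance $4s$, has at most $K$ members.*

List the centers from oldest to youngest, with locations $a_1,\dots,a_p$ and creation nodes $t_1,\dots,t_p$. These nodes lie in this order on the path from the root to $t$. Fix $j\ge2$. Just before the $j$th center was created, $a_j$ was unserved, although the first center was open at $t_j$ and within $4s$ of $a_j$. Since (ii) failed, $b(a_j)$ is strictly above $t_1$. Hence $a_j\in D_{t_i}$ for every $i\le j$. Since (i) failed, $a_j$ is not in the cohort of the $i$th center for any $i<j$, so its distance from $a_i$ exceeds $s$. Thus $a_1,\dots,a_p$ are distinct and form an $s$-scattered subset of $D_{t_1}$, and $p\le K$.

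*Step 2: for any node $t$ and vertex $a$, at most $K^2$ centers open at $t$ lie within $6s$ of $a$.*

For each such center choose a *witness*, a member of its cohort that lies in $D_t$. The witnesses are within $7s$ of $a$, and so are pairwise within $14s\le1-s$. Take a maximal set of witnesses with pairwise distances greater than $s$. It is $s$-scattered and has at most $K$ members. Assign each center to a member within $s$ of its witness. Centers assigned to the same member are within $2s$ of that member, and therefore within $4s$ of each other. By Step 1, each member receives at most $K$ centers.

*Step 3: the bound on $|g(Q)|$.*

Let $Q\subseteq D_t$ be nonempty, with diameter at most $s$. Choose $a\in Q$ so that $t_0=b(a)$ is as high as possible. For every $v\in Q$, the node $b(v)$ lies on the path from $t_0$ to $t$, and every bag on this path contains $a$. Let $t_1$ be the highest node of the path at which $a$ is put into a cohort, if there is one.

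Fix $v\in Q$, and let $C$ be the center that defines $g(v)$. It is open at $b(v)$ and within $6s$ of $a$.

Suppose that $t_1$ exists and is above $b(v)$. A center created at $t_1$ whose cohort contains $a$ is open at $b(v)$ and within $2s$ of $v$. The center $C$ is at least as old, so it was created above $t_1$. Hence $C$ is open at $t_1$.

Otherwise, at the end of the visit to $b(v)$, the vertex $a$ is served by (ii). The center that serves it was created above $t_0$, is open at $b(v)$, and is within $5s$ of $v$. Again $C$ is at least as old, and hence $C$ is open at $t_0$.

So every value in $g(Q)$ is the location of a center within $6s$ of $a$ that is open at $t_0$ or at $t_1$. By Step 2 there are at most $2K^2$ such centers. $\square$

We now prove Theorem 3.4. Fix a $K$-thin activation, and let $F$ be the set of short edges that are not lost.

**The bags.** For the leaf $t$ corresponding to $v$, let $B_t=\{v\}$. For a node $t$ with children $t'$ and $t''$, let $B_t=A_{t'}\cup A_{t''}$. The nodes $t$ with $v\in B_t$ form a path that rises from the leaf $v$. If $(u,v)\in F$, then $B_t$ contains both $u$ and $v$ at their lowest common ancestor $t$. Thus the sets $B_t$ form a tree decomposition of $(V,F)$. None of them contains a $2\varepsilon$-scattered set of more than $2K$ vertices.

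Let $d$ be the shortest-path distance in $(V,F)$ with edge lengths $x_e$, so that $d(u,v)\ge x_{uv}$. Define

$$N(v)=\{u:d(u,v)\le\varepsilon\},\qquad D_t=\{v:N(v)\cap B_t\neq\emptyset\}.$$

The set $N(v)$ is connected in $(V,F)$, so the nodes $t$ with $v\in D_t$ form a nonempty subtree. Given a $4\varepsilon$-scattered subset of $D_t$, move each of its vertices to a vertex of $B_t$ within distance $\varepsilon$. The result is a $2\varepsilon$-scattered set of the same size, so that size is at most $2K$.

Since $4\varepsilon=s$, Lemma 3.5 applies with $2K$ in place of $K$. Each $N(v)$ is the bag $D_t$ of a leaf and has diameter at most $2\varepsilon$. We obtain a map $g$ such that, for every $v$,

$$x_{v,g(v)}\le 5/16\qquad\text{and}\qquad|g(N(v))|\le 8K^2. \tag{2}$$

**Positive edges.** We perturb $g$ by the method of [4]. For $z\in g(V)$, let $d_z(v)$ be the $d$-distance from $v$ to the set $g^{-1}(z)$. Choose $\rho$ uniformly from $(0,\varepsilon)$ and, independently, a uniformly random order on $g(V)$. Let $f(v)$ be the first $z$ in this order with $d_z(v)\le\rho$. There is such a $z$, because $g(v)$ qualifies. The distance from $v$ to $f(v)$ is at most $\varepsilon+5/16<1/3$, so $f$ is admissible.

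Fix $(u,v)\in F$ and let $\mu(z)=\min\{d_z(u),d_z(v)\}$. By (2), at most $16K^2$ values $z$ have $\mu(z)\le\varepsilon$. Number them $z_1,z_2,\dots$ by nondecreasing $\mu$.

Suppose that $f(u)\neq f(v)$, and let $z_i$ be whichever of the two comes first in the random order. Exactly one of $d_{z_i}(u)$ and $d_{z_i}(v)$ is at most $\rho$, so $\mu(z_i)\le\rho<\mu(z_i)+x_{uv}$. Moreover, $z_i$ precedes $z_1,\dots,z_{i-1}$ in the random order. These two events are independent, so

$$\Pr[f(u)\ne f(v)]\le\sum_{i\le16K^2}\frac{x_{uv}}{\varepsilon}\cdot\frac1i\le 64\bigl(1+\ln(16K^2)\bigr)x_{uv}.$$

The positive edges that are not short weigh at most $64w(x)$. By (1), the lost edges weigh at most $512w(x)$. All other positive edges lie in $F$. Hence some admissible map satisfies

$$\operatorname{cut}(f)\le 64\bigl(10+\ln(16K^2)\bigr)\,w(x).$$

**Negative edges.** Every cluster returned by the algorithm has diameter at most $2/3$. A negative edge inside a cluster therefore contributes at least $c_e/3$ to $w(x)$, and these mistakes weigh at most $3w(x)$.

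**Overall approximation.** Step 2 of the algorithm loses a factor of $2$ on the positive edges. Its output therefore satisfies

$$w(\mathbb S)\le\Bigl(3+128\bigl(10+\ln(16K^2)\bigr)\Bigr)w(x),$$

which proves Theorem 3.4. We have not tried to optimize the constants.

### 3.3 Rounding in Graphs of Bounded Rank-Width or Mim-Width

Suppose that many scattered vertices have short edges across a cut of small width. These edges cannot form an induced matching, so there are further edges among their ends, and Lemma 3.2 makes those edges ambiguous. We would like to charge lost edges to them. The obstacle is that one ambiguous edge may cross many cuts of the layout. We avoid it by making a single random choice that serves all cuts.

**Lemma 3.6** *Every layout of an instance of spread $W$ has an activation with the following properties.*

1. *If all cuts of the layout have rank at most $k$ over $\mathrm{GF}(2)$, it is $(2W+1)k$-thin.*
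2. *If no cut of the layout has an induced matching of more than $k$ edges, it is $(2W+1)k(\log_2n+3)$-thin.*

**Proof:** Give each vertex $z$ an independent uniform value $r(z)\in(0,1)$. We speak of the short and ambiguous neighbors of a vertex according to the type of the connecting edge. Let $p_v$ be the number of ambiguous neighbors of $v$. Let $\theta_v$ be the $(W+1)$st smallest of their values, or $\infty$ if $p_v\le W$. In both cases, at most $W$ ambiguous neighbors of $v$ have value less than $\theta_v$.

An *anchor* of $v$ is a short neighbor $z$ with $2r(z)<\theta_v$. Define

$$A_t=\{v\in V_t: v\text{ has an anchor outside }V_t\}.$$

These sets form an activation.

*Lost edges.* List the short neighbors of $v$ by the depth of their lowest common ancestor with $v$, shallowest first, breaking ties independently of $r$. For each $t$ above the leaf $v$, the short neighbors outside $V_t$ form a prefix of this list. So if $(v,u)$ is lost at $v$, then neither $u$ nor any earlier vertex of the list is an anchor of $v$.

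If $\theta_v=\infty$, every short neighbor is an anchor and nothing is lost at $v$. Otherwise, condition on $\theta_v$. No neighbor is both short and ambiguous, so the short neighbors are anchors independently, each with probability $\theta_v/2$. The expected number of edges lost at $v$ is thus at most $2/\theta_v$.

The $j$th smallest of $p$ independent uniform values has distribution $\mathrm{Beta}(j,p-j+1)$, and for $j\ge2$ its reciprocal has mean $p/(j-1)$. Hence $\mathbf E[1/\theta_v]=p_v/W$. Each short edge weighs at most $W$, so the expected lost weight is at most

$$\sum_vW\cdot\frac{2p_v}{W}=4|P|\le4w(P).$$

The lost weight exceeds $8w(P)$ with probability at most $1/2$. Some value $r(z)$ is below $1/(4n)$ with probability at most $1/4$. Fix an outcome in which neither event occurs.

*Scattered sets.* Let $\{v_1,\dots,v_N\}\subseteq A_t$ be $2\varepsilon$-scattered, and choose an anchor $z_i\notin V_t$ of each $v_i$. By Lemma 3.2, the $z_i$ are distinct, and every edge $(v_i,z_j)$ with $i\ne j$ is ambiguous.

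Form a directed graph on $\{1,\dots,N\}$ with an arc $i\to j$ whenever $i\neq j$, $(v_i,z_j)\in E$, and $r(z_j)\le2r(z_i)$. Such an arc implies $r(z_j)<\theta_{v_i}$, so all out-degrees are at most $W$. Every subgraph of the underlying undirected graph therefore has a vertex of degree at most $2W$, and the graph is $(2W+1)$-colorable. Let $I$ be an independent set with $|I|\ge N/(2W+1)$.

Order $I$ by increasing $r(z_i)$. Then $v_i$ is adjacent to $z_i$ and to no earlier $z_j$. The adjacency matrix between $\{v_i\}_{i\in I}$ and $\{z_i\}_{i\in I}$ is triangular with ones on the diagonal. The cut at $t$ thus has rank at least $|I|$, which proves the first property.

For the second property, group the members of $I$ by the integer $\lfloor\log_2(1/r(z_i))\rfloor$. There are at most $\log_2n+3$ groups. Values within a group differ by a factor less than $2$, so $(v_i,z_j)\notin E$ for all distinct $i,j$ in the same group. The edges $(v_i,z_i)$ of a group therefore form an induced matching in the cut. Hence $|I|\le k(\log_2n+3)$. $\square$

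Lemma 3.6 and Theorem 3.4 give parts (a) and (b) of Theorem 3.1.

### 3.4 Rounding with Arbitrary Weights

With unrestricted weights the graph alone says nothing, because missing edges can be added with negligible weight. We use linear dependencies among the weights instead. The argument is a fractional form of the pairwise cancellation in the majority algorithm of Boyer and Moore [3].

**Lemma 3.7** *If every cut of a layout has real rank at most $k$, then the layout has a $k$-thin activation.*

**Proof:** Start with $y_v=1$ for every vertex, and visit the nodes from the leaves upward. At node $t$, repeat the following step as long as $\{v\in V_t:y_v>0\}$ contains a $2\varepsilon$-scattered set $U$ of $k+1$ vertices. By the rank bound, there is a nonzero vector $(\lambda_u)_{u\in U}$ with

$$\sum_{u\in U}\lambda_uc_{uz}=0\qquad\text{for every }z\notin V_t. \tag{3}$$

Scale it so that $\max_{u\in U}|\lambda_u|/y_u=1$, and decrease each $y_u$ by $|\lambda_u|$. Every step sets another variable to zero, so the process ends.

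Let $y_v^t$ be the value of $y_v$ at the end of the visit to $t$. Choose $\theta$ uniformly from $(0,1)$, and set $A_t=\{v\in V_t:y_v^t>\theta\}$. These sets form an activation, and none contains a $2\varepsilon$-scattered set of $k+1$ vertices.

The probability that a short edge $(u,z)$ is lost at $u$ equals the total decrease of $y_u$ at nodes $t$ with $z\notin V_t$. Consider one step at $t$ and one vertex $z\notin V_t$. By Lemma 3.2, at most one $u\in U$ has a short edge to $z$, and if there is one, all other edges from $U$ to $z$ are ambiguous. Equation (3) then gives

$$\sum_{u\in U:\ (u,z)\text{ short}}|\lambda_u|c_{uz}\ \le\sum_{v\in U:\ (v,z)\in P}|\lambda_v|c_{vz}.$$

Sum this inequality over $z\notin V_t$ and over all steps. The sum of the left sides bounds the expected lost weight. Each $y_v$ decreases by at most $1$ in total, so the right sides add up to at most $2w(P)$. Some choice of $\theta$ therefore loses weight at most $2w(P)$. $\square$

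Together with Theorem 3.4, this proves part (c) and completes the proof of Theorem 3.1.

## 4 Integrality Gaps

Both of our constructions start from the expander example of [8, Theorem 3.1], in the following form. For a large even $m$, take a $3$-regular expander on $\{1,\dots,m\}$ and make its edges positive. Let $\ell=\lfloor\log_2m\rfloor-3$, and join each pair at distance at least $\ell$ in the expander by $m$ parallel negative edges. Call the resulting unweighted multigraph $H$. It has $q\le m^3$ edges.

A clustering of $H$ either makes at least $m$ negative mistakes or keeps each cluster inside a ball of radius $\ell-1$. In the second case every cluster has at most $m/2$ vertices, and expansion forces $\Omega(m)$ positive mistakes. On the other hand, dividing the expander distance by $\ell$ and truncating at $1$ gives a fractional solution $x^H$ of cost $3m/(2\ell)$. Thus

$$\frac{\mathrm{OPT}(H)}{w(x^H)+1}=\Omega(\log m). \tag{4}$$

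Every map $\varphi:V(G)\to V(H)$ induces a feasible solution $x_{uv}=x^H_{\varphi(u)\varphi(v)}$ for $G$.

### 4.1 Rank-Width and Sim-Width

**Theorem 4.1** *The integrality gap is $\Omega(\log k)$ on unweighted graphs whose rank-width and real rank-width are at most $k$. It is $\Omega(\log n)$ on unweighted split graphs, which have sim-width at most $1$.*

**Proof:** Begin with a positive clique on $V(H)$. For each edge $e=(a,b)$ of $H$, add $m^2$ new vertices. Join each of them to $a$ by an edge with the label of $e$, and to $b$ by a positive edge. The resulting graph $G$ is split, and hence chordal, and it has at most $m+m^5$ vertices. Its edges are covered by $m$ vertices, so every cut has rank at most $m$ over every field.

Restrict any clustering of $G$ to $V(H)$. If $e$ is a mistake of the restriction, then each of its $m^2$ two-edge paths contains a mistake. Hence $\mathrm{OPT}(G)\ge m^2\,\mathrm{OPT}(H)$.

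Let $\varphi$ fix $V(H)$ and send the new vertices of $(a,b)$ to $b$. The induced solution costs $m^2w(x^H)$ on the paths and at most $m^2$ on the clique. By (4), the gap is $\Omega(\log m)$. For the first statement, take $m$ to be the largest even number not exceeding $k$. $\square$

### 4.2 Mim-Width Two

To keep the mim-width small, we handle the edges of $H$ one at a time and carry its vertices from stage to stage along $m$ parallel "wires". Disjoint wires would form a large induced matching, so we add edges between them that make their neighborhoods nested. We give the wires exponentially different shapes, so that these extra edges are negligible.

**Theorem 4.2** *There are arbitrarily large unweighted instances of mim-width at most $2$ with integrality gap $\Omega(\log\log n)$.*

**Proof:** List the edges of $H$ as $e_j=(a_j,b_j)$ with $a_j<b_j$, for $1\le j\le q$. Put

$$M=12q^2m,\qquad S=12qm\,M^{2m},\qquad\text{so that } qS=M^{2m+1}.$$

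The vertex set of $G$ consists of the following disjoint *blocks*, where $1\le i\le m$:

- $X_{j,i}$ of size $M^i$, for $0\le j\le q$;
- $Z_{j,i}$ of size $M^{2m+1-i}$, for $1\le j\le q$;
- $Y_j$ of size $S/M^{a_j}$, for $1\le j\le q$.

Write $L_j=\bigcup_iX_{j,i}$ and $R_j=Y_j\cup\bigcup_iZ_{j,i}$. For each $1\le j\le q$, include the following edges.

1. All pairs within $L_{j-1}\cup L_j$ are positive edges.
2. For $h\le i$, all pairs between $Z_{j,i}$ and $X_{j-1,h}\cup X_{j,h}$ are positive edges.
3. All $S$ pairs between $Y_j$ and $X_{j-1,a_j}$ are edges with the label of $e_j$. All pairs between $Y_j$ and $X_{j,b_j}$, of which there are at least $S$, are positive edges.

The graph has $n=2^{O(m\log m)}$ vertices, so $\log m=\Omega(\log\log n)$.

*The width.* Order the vertices as $L_0,R_1,L_1,\dots,R_q,L_q$, and use the layout whose sets $V_t$ are the singletons and the prefixes of this order. A singleton cut has no matching of two edges. For a prefix $A$ and $v\in A$, let $\Gamma(v)$ be the set of neighbors of $v$ outside $A$. Two vertices with nested sets $\Gamma$ cannot both occur in an induced matching of the cut. It therefore suffices to divide the vertices with nonempty $\Gamma$ into two chains under inclusion.

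Suppose that $A$ ends in $R_j$. Only vertices of $L_{j-1}\cup R_j$ can have nonempty $\Gamma$. Those in $R_j$ have $\Gamma\subseteq L_j$, and those in $L_{j-1}$ have $\Gamma\supseteq L_j$. Vertices of one block have the same $\Gamma$, so the vertices of $A$ in $Y_j\cup X_{j-1,a_j}$ form a chain. The others form a second chain, because $\Gamma$ grows with $i$ on the blocks $Z_{j,i}$ and shrinks with $i$ on the remaining blocks $X_{j-1,i}$.

Suppose that $A$ ends in $L_j$. Only vertices of $R_j$, $L_{j-1}$, and $L_j$ can have nonempty $\Gamma$. Their sets $\Gamma$ are, respectively, subsets of, equal to, and supersets of $L_j\setminus A$. The vertices of $A$ in $Y_j\cup X_{j,a_{j+1}}$ form one chain, and the others form a second chain as before. (When $j=0$ or $j=q$, omit the undefined sets.) The mim-width is thus at most $2$.

*The fractional cost.* Let $\varphi$ send $X_{j,i}$ and $Z_{j,i}$ to $i$, and send $Y_j$ to $b_j$. Edges of the third type cost $S\,w(x^H)$ in total. Since $|L_j|\le2M^m$, there are at most $8qM^{2m}$ edges of the first type. Edges of the second type cost nothing when $h=i$. For fixed $j$ and $i$, the number with $h<i$ is at most $M^{2m+1-i}\cdot4M^{i-1}=4M^{2m}$. So the first two types together cost at most $(8q+4qm)M^{2m}\le S$, and the whole solution costs at most $S\,(w(x^H)+1)$.

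*The integral cost.* Some optimal clustering splits no block. Indeed, the vertices of a block have identical labeled edges to the outside, and all edges inside a block are positive. We may therefore move a whole block into the cluster of a member with the fewest mistakes on outside edges. This does not increase the cost or split another block.

Take such a clustering. If it separates some $Z_{j,i}$ from $X_{j-1,i}$ or from $X_{j,i}$, it costs at least $M^{2m+1}=qS\ge S\cdot\mathrm{OPT}(H)$. Otherwise, for each $i$, the blocks $X_{0,i},\dots,X_{q,i}$ share a cluster, and this defines a clustering of $H$. Whenever $e_j$ is a mistake of that clustering, one of the two complete bipartite graphs at $Y_j$ consists entirely of mistakes, at a cost of at least $S$. In both cases $\mathrm{OPT}(G)\ge S\cdot\mathrm{OPT}(H)$.

By (4), the gap is $\Omega(\log m)=\Omega(\log\log n)$. $\square$

### 4.3 Remarks

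The construction of Theorem 4.1 has polynomial size and applies to any unweighted instance $H$. It gives $\mathrm{OPT}(G)\le m^2(\mathrm{OPT}(H)+1)$, and instances with optimum $0$ can be solved exactly. A $\beta$-approximation for split graphs would therefore give a $2\beta$-approximation for all unweighted graphs. Likewise, improving Theorem 3.1(a) to $o(\log k)$ by any method would give an $o(\log n)$ approximation for unweighted multicut, through the reduction in [8].

The construction of Theorem 4.2 has exponential size. It limits the linear program, but it does not prove hardness of approximation.

## 5 Use of the Width Bounds

### 5.1 When Comparisons Follow a Hierarchy

Suppose that the objects are the leaves of a binary hierarchy and come in $k$ types. Suppose also that the decision to compare two objects depends only on their lowest common ancestor and on their types. Every cut of the hierarchy then has an adjacency matrix with at most $k$ distinct rows. We obtain an $O(\log (k+1))$ approximation, even if the hierarchy and the types are unknown to us.

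### 5.2 When Comparisons Follow Time

Suppose that each object exists during an interval of time, and that objects are compared exactly when they coexist. Comparing all records within a sliding window is a special case. The graph is an interval graph, and we obtain an $O(\log\log n)$ approximation regardless of the lengths of the intervals.

### 5.3 When Few Objects Have Missing Data

If $k$ objects account for all missing comparisons, each cut matrix differs from the all-ones matrix in at most $k$ rows and columns in total. The rank-width is then at most $k+1$, and we obtain an $O(\log(k+2))$ approximation in time polynomial in $n$ alone. This complements the constant factor of [23], whose running time is exponential in $k$.

## 6 Conclusion

We have determined the worst-case integrality gap of correlation clustering at three levels of the width hierarchy. It is $\Theta(\log k)$ at rank-width $k$, $\Theta(\log\log n)$ at fixed mim-width $k\ge2$, and $\Theta(\log n)$ at sim-width $1$.

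Mim-width $1$ remains open. Our bound there is $O(\log\log n)$, and we do not know whether the gap is constant even on interval graphs. We also do not know whether a stronger relaxation gives a constant factor at every fixed mim-width.

Finally, our results do not contain the minor-free theorem of [8], because grids have unbounded mim-width. It would be interesting to characterize the hereditary graph classes on which the gap is bounded for all labelings.
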